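\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Max}{\textsc{Max}}
\newcommand{\Sat}{\textsc{Sat}}
\newcommand{\cl}{\mathtt{cl}}
\newcommand{\opt}{\mathtt{opt}}

\title{A Dichotomy for Finite-State Constraint Optimization\\ with a Linear Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaspers, Papadimitriou, S\ae ther and Telle \cite{GPST} showed that \#SAT and weighted {\sc MaxSAT} are fixed-parameter tractable given a $k$-interval ordering, and asked which other constraints benefit from linear structure. We answer this for constraints defined by a fixed finite automaton and carrying weights of either sign, in two settings. First, if the constraints read the variables in one given order, then for every automaton the maximization problem is either polynomial or NP-hard, and it is decidable which. When clauses on consecutive variables are available, the same boundary holds for positive weights, and for satisfiability of constraints and their negations. Second, if the constraints are symmetric, then the problem is either solvable in time $2^{O(k)}$ times a polynomial given a $k$-interval ordering, or NP-hard already for $k=0$. The first dichotomy extends to tree automata, and so to weighted sums of monadic second-order constraints on graphs of bounded treewidth.
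\end{abstract}

\section{Introduction}

Many sequencing and scheduling problems come with a time axis. The variables are ordered, and each constraint speaks about a stretch of that order. If the stretches are long, many constraints are pending at once, and whether the order helps depends on what they say. Weighted {\sc MaxSAT} is polynomial for clauses on consecutive variables. With parity constraints in place of clauses it becomes {\sc Max-Cut}, as one sees by passing to prefix sums.

The tractability of clauses is due to S\ae ther, Telle and Vatshelle \cite{STV}, and holds whenever the incidence graph is an interval bigraph. It was extended in \cite{GPST} to $k$-interval bigraphs, where every clause may miss $k$ variables. That paper also shows that the extension fails for general CSPs with large domains, and leaves open which other interval CSPs are tractable. Some sufficient conditions are known: constraints given by a default value and a list of exceptions on $\beta$-acyclic hypergraphs \cite{BCM}, and separable constraints of small projection-width \cite{DelPia}.

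Finite automata are a standard way to specify constraints of unbounded arity \cite{Pesant}. They express clauses, parity, fixed cardinality bounds, comparison with a constant, and the fixed ratio rules of car sequencing \cite{Solnon}. Classifications of constraint languages usually allow arbitrary scopes. This is so for the dichotomies of Jonsson and Krokhin \cite{JK} for weights of either sign and of Thapper and \v{Z}ivn\'y \cite{TZ} for finite-valued languages, and for the recent study of automatic CSPs \cite{BGKW}. In that setting clauses are already hard. Closer to ours is a result of Benedikt and Mansutti \cite{BM} in learning theory. For a concept class defined over an automatic structure, finite VC dimension makes approximate fitting of a sample polynomial. They note that this condition is not necessary.

This leaves three questions.
\begin{enumerate}
\item Exactly which finite-state constraints can be optimized efficiently along a given order of the variables?
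\item For which of them does the algorithm for $k$-interval bigraphs survive?
\item Is there a similar classification when the line is replaced by a tree?
\end{enumerate}
For weights of either sign, our results are the following.
\begin{enumerate}
\item There is a single obstruction, which we call a \emph{crossbar}. Without it, optimization and counting are polynomial. With it, optimization is NP-hard, using no other kind of constraint (Theorem \ref{main}). As a consequence, minimizing the error on a sample is polynomial or NP-hard for every automatic concept class (Corollary \ref{fit}).
\item For symmetric constraints, one explicit condition separates fixed-parameter tractability in $k$, given the ordering, from NP-hardness at $k=0$ (Theorem \ref{sym}).
\item A polynomial versus NP-hard dichotomy holds for every tree automaton, and for every monadic second-order formula on graphs of bounded treewidth (Theorem \ref{tree} and Corollary \ref{mso}).
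\end{enumerate}
The automaton is fixed throughout, and the degrees of our polynomials depend on it. We do not classify satisfiability when constraints cannot be negated.

\subsection*{Definitions and Background}

Let $D$ be a finite domain and $P$ a finite set of \emph{labels}. For $x\in D^n$ and $p\in P^n$ we view $(x,p)$ as a word of length $n$ over $D\times P$.

\begin{definition}
A \emph{type} is a function $f:(D\times P)^*\to\{0,1\}$ computed by a finite automaton. A \emph{constraint} of type $f$ on $n$ ordered variables is a label word $p\in P^n$. An assignment $x\in D^n$ satisfies it if $f(x,p)=1$.
\end{definition}

Labels carry the data of the individual constraint, such as its scope and the signs of its literals. Let $\Gamma$ be a finite set of types over $D$.

\medskip\noindent
{\bf Problem}: $\Max(\Gamma)$\\
{\bf Input}: A list of constraints $p^1,\dots,p^m$ of length $n$, with types $f_j\in\Gamma$ and weights $w_j\in\mathbb Z$\\
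{\bf Output}: The maximum of $\sum_j w_jf_j(x,p^j)$ over $x\in D^n$
\medskip

Repetitions are allowed, and NP-hardness refers to comparing the maximum with a given threshold. The problem $\Sat(\Gamma)$ asks for an assignment satisfying a list of constraints and negated constraints. It reduces to $\Max(\Gamma)$ with weights $\pm1$, and its solutions, if any, are the optimal assignments.

To speak about scopes we add a label $\Box$. The type $f^\Box$ deletes the positions labelled $\Box$ and then applies $f$. The other positions form the \emph{scope}, and a $\Box$ between two positions of the scope is a \emph{hole}. The type $f^{[k]}$ agrees with $f^\Box$ on label words with at most $k$ holes and is $0$ on all others. Thus $f^{[k]}$ applies $f$ to a window from which up to $k$ variables are missing. The type $\cl$ of \emph{clauses} has $P=D$, and $\cl(x,p)=1$ when $x\ne p$.

The \emph{incidence graph} joins every constraint to the variables of its scope. It is an \emph{interval bigraph} if its vertices can be given intervals so that incidence means intersection.

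\begin{definition}[\cite{GPST}]\label{kint}
A total order of the variables and constraints is a \emph{$k$-interval ordering} if, for every constraint $C$, at most $k$ variables $z$ outside its scope have one of these properties:
\begin{enumerate}
\item $z'<z<C$ for some $z'$ in the scope of $C$;
\item $C'<C<z$ for some constraint $C'$ with $z$ in its scope.
\end{enumerate}
\end{definition}
Sorting the intervals of an interval bigraph by right endpoint gives a $0$-interval ordering.

Every type $f$ has a finite \emph{syntactic monoid} $M$, with a surjective homomorphism $h:(D\times P)^*\to M$. Two words have the same \emph{value} under $h$ exactly when exchanging one for the other inside a word never changes $f$. We also write $f$ for the induced function on $M$. Every element of a finite monoid has a unique idempotent power.

The \emph{mixed difference} of a $2\times2$ matrix $T$ is $T_{00}-T_{01}-T_{10}+T_{11}$. A matrix is \emph{additive} if all its $2\times 2$ submatrices have mixed difference zero, that is, if its entries have the form $\alpha_i+\beta_j$. An additive $0/1$ matrix has all rows equal or all columns equal, since otherwise it would take three values.

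\section{Crossbars}

A \emph{rail} consists of words $(y_1,q_1)$ and $(y_2,q_2)$ over $D\times P$, two \emph{blocks} $u_0,u_1\in D^\ell$, and label words $a,b,c\in P^\ell$. For $d\ge1$, $X\in\{0,1\}^d$ and $1\le i\le d$ it defines
\[
x(X)=y_1\,u_{X_1}\cdots u_{X_d}\,y_2,\qquad p_i=q_1\,a^{i-1}\,b\,c^{d-i}\,q_2 .
\]
So $x(X)$ stores $d$ bits, and $p_i$ points at the $i$th.

\begin{definition}
A \emph{crossbar} of $f$ consists of two rails, the second written with primes, and a function $T:\{0,1\}^2\to\{0,1\}$ that depends on both arguments, such that
\[
f\bigl(x(X)\,x'(Y),\;p_i\,p'_j\bigr)=T(X_i,Y_j)
\]
for all $d$, all $X,Y\in\{0,1\}^d$ and all $1\le i,j\le d$.
\end{definition}

Our main result is that this is the only source of hardness.

\begin{theorem}\label{main}
Let $\Gamma$ be a finite set of types and let $f$ be a type.
\begin{enumerate}[(a)]
\item If no type in $\Gamma$ has a crossbar, then in polynomial time we can solve $\Max(\Gamma)$ and count the optimal assignments.
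\item If $f$ has a crossbar, then $\Max(\{f\})$ is NP-hard, even with weights $\pm1$ and only the constraints $p_ip'_j$ of that crossbar.
\item If $f$ has a crossbar, then $\Sat(\{f,\cl^{[0]}\})$ is NP-complete, and $\Max(\{f,\cl^{[0]}\})$ is NP-hard with positive weights.
\item Given an automaton for $f$, it is decidable whether $f$ has a crossbar.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (d) are proved in Section \ref{sec-alg}, and part (b) in Section \ref{sec-hard}. Part (c) is a direct reduction from 3-SAT, which we give now.

Any condition on a bounded number of consecutive variables is a conjunction of boundedly many clauses. We can therefore force the assignment to have the form $x(X)x'(Y)$. Give every clause of the formula three consecutive bits of $X$, one per literal, and require that at least one is $1$. Give every variable two consecutive bits of $Y$, one per literal, and require that they differ. It remains to link each such $X_i$ to the bit $Y_j$ of its literal. Either of the conditions $X_i\to Y_j$ and $X_i=Y_j$ gives a correct reduction.

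If $T$ has two or three ones then, after possibly exchanging the names of the blocks, $p_ip'_j$ is such a link. If $T$ has a single one, its negation is such a link. To avoid the negation when maximizing, rename so that $T=X_i\wedge Y_j$, and use $p_ip'_j$ together with a clause saying $X_i=0$, both of weight $1$. At most one of the two holds, and one holds exactly when $X_i\to Y_j$. Each clause of the previous paragraph gets a weight exceeding the total weight of the links.
\end{proof}

The criterion is often easy to check by hand.

\begin{proposition}\label{examples}
The type $f^{[k]}$ has no crossbar in the following cases.
\begin{enumerate}[(i)]
\item $P=D$, $k$ is arbitrary, and $f(x,p)$ is constant once the Hamming distance of $x$ and $p$ exceeds a fixed $t$. This includes clauses.
\item $P=D$, $k$ is arbitrary, and $f$ says that $x$ is lexicographically at most $p$.
\item $k\le1$, and $f$ says that $x$ has no factor from a fixed finite set.
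\end{enumerate}
\end{proposition}

\begin{proof}
Suppose there is a crossbar. Since $T$ depends on both arguments, $u_0\ne u_1$, both $b$ and $b'$ meet the scope, and every $p_ip'_j$ has at most $k$ holes. Taking $d$ large shows that $c$ and $a'$ contain no $\Box$.

For (i) and (ii), take $i=j=1$ and fill blocks $2,\dots,d$ of the first rail with a block that differs from $c$. For large $d$ the outcome does not depend on $Y_1$, a contradiction.

For (iii), take $d$ large and $i=j=\lfloor d/2\rfloor$. One of the two runs of $d$ blocks has no hole, say the first. In some satisfying assignment $x(X)x'(Y)$, flipping $X_i$ creates a forbidden factor. This factor meets block $i$, so it lies within the run. Hence it can also be created by changing only bits $X_l$ with $l>i$, a contradiction.
\end{proof}

The bound in (iii) is sharp. Let $f$ forbid the factor $11$, which is the simplest ratio rule of car sequencing, and let $\bullet$ be its only label. Two copies of the rail with $u_0=1000$, $u_1=1010$, $a=c={\bullet}{\bullet}{\bullet}{\bullet}$, $b={\bullet}\Box{\bullet}{\bullet}$ and empty end words form a crossbar of $f^{[2]}$. So this Boolean constraint is polynomial on windows with one hole and NP-hard on windows with two.

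Next we turn to the setting of \cite{BM}. A relation $R$ on words is \emph{automatic} if a finite automaton recognizes it when reading both words in step, with the shorter one padded. A hypothesis $x$ classifies an example $p$ as positive when $(x,p)\in R$.

\begin{corollary}\label{fit}
Fix an automatic relation and nonempty regular sets of hypotheses and of examples. The problem of minimizing, over all hypotheses, the number of errors on a given list of examples marked positive or negative is polynomial or NP-hard.
\end{corollary}

\begin{proof}
Pad the examples to a length $n$ exceeding all their lengths. Encode a hypothesis by its first $n-1$ letters, padded if needed, and one more letter. This letter records whether the remaining suffix is empty and how it acts on the two automata involved, the one for hypotheses and the one for $R$ reading it against padding. Let $f(x,p)=1$ if both words are valid encodings and the pair is in $R$. Give positive examples weight $1$ and negative ones weight $-1$. The number of errors is then the number of positive examples minus the objective.

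Suppose $f$ has no crossbar. The type saying that $x$ is valid needs only one label, so it has no crossbar either. Add it with a large weight and apply Theorem \ref{main}(a).

Suppose $f$ has a crossbar. Invalid label words can be dropped from an instance of $\Max(\{f\})$, and its optimum is then the larger of $0$ and the best objective of a hypothesis. Apply Theorem \ref{main}(b).
\end{proof}

The variables may also be arranged in a tree. Fix a finite ranked alphabet $\Sigma$ with ranks at most two. A \emph{tree type} $f$ is computed by a bottom-up automaton on $\Sigma$-trees whose nodes also carry a value in $D$ and a label in $P$. An instance of $\Max(\{f\})$ is now one $\Sigma$-tree with a list of weighted labellings.

\begin{theorem}\label{tree}
For every tree type $f$, the problem $\Max(\{f\})$ is polynomial or NP-hard, and it is decidable which case applies.
\end{theorem}

The proof is in Section \ref{sec-tree}.

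\begin{corollary}\label{mso}
Fix $k$ and a monadic second-order formula $\varphi(X,Y)$ with two free vertex-set variables. The following problem is polynomial or NP-hard: given a graph $G$ of treewidth at most $k$, vertex sets $Y_1,\dots,Y_m$ and weights $w_j\in\mathbb Z$, choose $X$ to maximize the total weight of the $j$ with $G\models\varphi(X,Y_j)$.
\end{corollary}

\begin{proof}
Graphs of treewidth at most $k$ are encoded by a regular set of $\Sigma$-trees, with a separate node for every vertex, in such a way that $\varphi$ is computed by a tree automaton \cite{ALS,Courcelle}. Encoding and decoding take polynomial time \cite{Bodlaender}. Let $f$ be $0$ on all other trees and apply Theorem \ref{tree}.
\end{proof}

\section{Symmetric Constraints on $k$-interval Bigraphs}

A type is \emph{symmetric} if it is invariant under permuting the letters of the word $(x,p)$. Its syntactic monoid is then commutative. A constraint is just a scope with a label for each of its variables, so it makes sense to restrict only the incidence graph, as in \cite{GPST}. Scopes in an interval bigraph need not be windows, and the boundary differs from that of Theorem \ref{main}.

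\begin{definition}
A symmetric type $f$ is \emph{clause-like} if there is an $N$ such that, for all $v,v'\in D$, $\phi,\psi\in P$ and $q\in P^*$, the difference
\[
f(v^Nv'^N\,v\,y,\ \phi^{2N}\psi\,q)-f(v^Nv'^N\,v'\,y,\ \phi^{2N}\psi\,q)
\]
does not depend on $y\in D^{|q|}$.
\end{definition}

In words, once a constraint has seen two values often enough under one label, the choice between them at another variable no longer interacts with the remaining variables. Clauses, not-all-equal constraints, and the constraints ``at least, at most or exactly $t$ literals are true'' for fixed $t$ are clause-like. Parity is not.

\begin{theorem}\label{sym}
Let $\Gamma$ be a finite set of symmetric types. Consider instances with constraints of types $f^\Box$, $f\in\Gamma$, given with a $k$-interval ordering.
\begin{enumerate}[(a)]
\item If every type in $\Gamma$ is clause-like, then the maximum and the number of optimal assignments can be computed in time $2^{O(k)}$ times a polynomial.
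\item Otherwise computing the maximum is NP-hard for $k=0$ and weights $\pm1$.
\end{enumerate}
\end{theorem}

Both algorithms for linear orders have the following shape. Pairing a summary of the past with a guessed summary of the future is the method of \cite{STV}, and in automata theory it goes back to Sch\"utzenberger \cite{Sch}. The work lies in finding summaries that take few values.

\begin{observation}\label{sweep}
Consider steps $1,\dots,N$, each reading at most one variable, with every variable read once. Let an assignment determine states $\lambda_0,\dots,\lambda_N$ and $\rho_0,\dots,\rho_N$, each with at most $Z$ possible values, where $\lambda_0$ and $\rho_N$ are fixed. Write $v_i$ for the value read at step $i$, if any. Suppose that $\lambda_i$ is a function of $(\lambda_{i-1},v_i)$, that $\rho_{i-1}$ is a function of $(v_i,\rho_i)$, and that the objective is $\sum_i g_i(\lambda_{i-1},v_i,\rho_i)$. If all these functions are computable in polynomial time, then the maximum and the number of optimal assignments can be found in time polynomial in $Z$ and the input size.
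\end{observation}

\begin{proof}
Enumerate the possible $\lambda_i$ forwards and the possible $\rho_i$ backwards. Form a layered graph with all pairs $(\lambda_i,\rho_i)$ in layer $i$. Every triple $(\lambda_{i-1},v_i,\rho_i)$ defines one edge from layer $i-1$ to layer $i$, of weight $g_i$. Paths through all layers correspond bijectively to assignments, so we find and count the heaviest paths.
\end{proof}

Fix a symmetric type. Write $s\approx s'$ if, for every label word $q$, the difference $f(s\,h(y,q))-f(s'h(y,q))$ does not depend on $y$. This is a congruence on $M$. Hence the condition for being clause-like persists when $N$ grows, and it is equivalent to
\begin{equation}\label{ident}
e\,h(v,\psi)\approx e\,h(v',\psi),\quad\text{where $e$ is the idempotent power of }h(v,\phi)h(v',\phi),
\end{equation}
for all $v,v',\phi,\psi$. We put $h(v,\Box)=1$.

\begin{lemma}\label{nested}
Let $f$ be clause-like. Consider $m$ constraints on variables $1,\dots,n$, where the scope of constraint $j$ is $\{1,\dots,n_j\}$ with at most $k$ variables omitted. As $x$ varies, the vector of $\approx$-classes of their values takes at most $(1+mn^2|D|^{k+1})^{|M|}$ values.
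\end{lemma}

\begin{proof}
For $0\le t\le n_j$, let $s_j(t)$ be the value of constraint $j$ on $x_1\cdots x_t$, and let $I_j(t)=s_j(t)M$. These ideals can only shrink as $t$ grows. For every ideal $I$ that equals some $I_j(t-1)$ with $t\le n_j$, record
\begin{itemize}
\item the largest such $t$, called $\tau$, and a corresponding $j$, called $r$;
\item the least $\sigma$ with $I_r(\sigma)=I$;
\item the values of $x$ at $\tau$ and at the variables omitted by $r$.
\end{itemize}
The number of possible records is within the stated bound. Let $x$ and $x'$ have the same record. We show by induction on $t$ that $s_j(t)\approx s'_j(t)$ whenever $t\le n_j$. Let $s=s_j(t-1)$, and let $\psi$ be the label of $j$ at $t$. Since $\approx$ is a congruence, it suffices to prove $s\,h(x_t,\psi)\approx s\,h(x'_t,\psi)$. We may assume $x_t\neq x'_t$ and $\psi\ne\Box$.

Among the ideals $I_l(t-1)$ with $t\le n_l$, take an inclusion-maximal one $I$ that contains $s$, and let $\tau,r,\sigma$ be its record. Then $t\le\tau$. As $x_t\ne x'_t$, we have $t\neq\tau$, and $r$ has a label $\phi\ne\Box$ at $t$. Now $I_r(t-1)\supseteq I_r(\tau-1)=I$, and maximality gives equality. So $\sigma\le t-1<t\le\tau-1$.

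Under both $x$ and $x'$, the ideal of $r$ is $I$ at times $\sigma$ and $\tau-1$, and hence at times $t-1$ and $t$. Thus $I\,h(x_t,\phi)=I=I\,h(x'_t,\phi)$. Both elements permute the finite set $I$, so the idempotent power $e$ of their product fixes $I$ pointwise. In particular $se=s$, and multiplying \eqref{ident} by $s$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}(a)]
We apply Observation \ref{sweep}, with one step for each element of the $k$-interval ordering. Cut the ordering after step $i$. For each constraint after the cut, $\lambda_i$ lists the class of its value on the variables before the cut. For each constraint before the cut, $\rho_i$ lists the class of its value on the variables after the cut. Since $\approx$ is a congruence, these states can be updated as required.

By property 1 of Definition \ref{kint}, each partial scope in $\lambda_i$ is a final segment of the variables before the cut, with at most $k$ omissions. For a constraint $C$ before the cut, let $U_C$ be the set of variables after the cut that occur in some $C'\le C$. These sets are nested, and by property 2 the constraint $C$ omits at most $k$ variables of $U_C$. After reordering the variables, Lemma \ref{nested} applies to both states, one type at a time. Hence $Z\le 2^{O(k)}(n+m)^{O(1)}$.

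It remains to split the objective. Fix a value $0\in D$. Write a constraint $C$ as $F(y,z)$, where $y$ lists its variables before $C$ in increasing order, and $z$ lists those after $C$ in decreasing order. Then
\begin{align*}
F(y,z)={}&[F(y,\mathbf 0)-F(\mathbf 0,\mathbf 0)]+[F(\mathbf 0,z)-F(\mathbf 0,\mathbf 0)]\\
&+[F(y,z)-F(y,\mathbf 0)-F(\mathbf 0,z)+2F(\mathbf 0,\mathbf 0)].
\end{align*}
The first bracket is the sum over $t$ of $F(y_1\cdots y_t\mathbf 0,\mathbf 0)-F(y_1\cdots y_{t-1}\mathbf 0,\mathbf 0)$. By the definition of $\approx$, this term depends only on $y_t$ and the class of $y_1\cdots y_{t-1}$. We charge it to the step of $y_t$. The second bracket is treated symmetrically. The third is unchanged when $y$ or $z$ is replaced by an assignment of the same class, and we charge it to the step of $C$. Each term can be evaluated on any assignment realizing the classes, and one is found by a reachability search in $M$.
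\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}(b)]
By Theorem \ref{main}(b), it suffices to find a crossbar of $f^\Box$ whose constraints have an explicit interval representation. Let $v,v',\phi,\psi$ violate \eqref{ident}. Put $g_0=h(v,\phi)$ and $g_1=h(v',\phi)$, and let $e=(g_0g_1)^\omega$ be idempotent. Let $u_0=(vv')^{2\omega}$, $u_1=(v'v)^{2\omega}$ and $\ell=4\omega$. Under the labels $\phi^\ell$ both blocks have value $e$. Let $r_X$ be the value of $u_X$ without its first letter. Then $g_Xr_X=e$ and $er_X=r_X$.

\emph{Case 1: $r_0\ne r_1$.} There is a $g\in M$ with $f(gr_0)\ne f(gr_1)$. The first rail has blocks $u_0,u_1$ and labels $a=\Box^\ell$, $b=\Box\phi^{\ell-1}$, $c=\phi^\ell$. The second is its mirror image. Between the two runs of blocks put a word over $D\times P$ of value $gg_0$, and leave the outer end words empty. Then $T(X,Y)=f(gg_0r_Xr_Y)$. We have $T(0,0)=f(gr_0)$ and $T(0,1)=T(1,0)=f(gr_1)$, so this is a crossbar. Every scope is a window, so we represent variables by points and constraints by their windows.

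\emph{Case 2: $r_0=r_1$.} Put $z_0=h(v,\psi)$ and $z_1=h(v',\psi)$. As $ez_0\not\approx ez_1$, two assignments $y$ give different differences for some $q$, and we may choose them to differ in one position. Let $\chi$ be its label, $u'_0,u'_1\in D$ its two values, and $g$ the value of the other positions. Then $T(X,Y)=f(g\,e\,z_X\,h(u'_Y,\chi))$ has nonzero mixed difference.

The first rail has blocks $u_0,u_1$ and labels $a=c=\phi^\ell$, $b=\psi\phi^{\ell-1}$. The second has blocks $u'_0,u'_1$ and labels $a'=c'=\Box$, $b'=\chi$. With a word of value $gg_0$ between the runs, this is a crossbar with table $T$. Represent the $j$th variable of the second run and all constraints $p_ip'_j$ by the point $j$. Represent every other variable by the interval $[1,d]$.
\end{proof}

\section{Proof of Theorem \ref{main}(a) and (d)}\label{sec-alg}

The vector of automaton states of the constraints can take exponentially many values even for unary constraints. We first identify exactly which differences between states cause such growth. We then show that, without a crossbar, these differences need not be remembered.

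\begin{definition}
A \emph{switch} consists of $u_0,u_1\in D^\ell$ and $a,b,c\in P^\ell$ such that
\[
h(u_0,a)=h(u_1,a)=e\quad\text{and}\quad h(u_0,c)=h(u_1,c)=e'
\]
for idempotents $e,e'$. Its \emph{pair} is $(s_0,s_1)$, where $s_X=e\,h(u_X,b)\,e'$. The pairs $(\alpha s_0\beta,\alpha s_1\beta)$ with $\alpha,\beta\in M$ are \emph{elementary}. Let $\sim$ be the equivalence relation on $M$ generated by the elementary pairs of all switches.
\end{definition}

The relation $\sim$ is a congruence. The next lemma holds for every type.

\begin{lemma}\label{profiles}
For $p^1,\dots,p^m\in P^n$, let the \emph{profile} of $x\in D^n$ be the vector of $\sim$-classes of $h(x,p^1),\dots,h(x,p^m)$. There are at most $(n+m+1)^{O(1)}$ profiles.
\end{lemma}

\begin{proof}
By Ramsey's theorem there is a $K$ such that every colouring of the triples of $\{1,\dots,K\}$ with $|M|^2$ colours has a monochromatic set of size five. Let $R=|M|^K$. We count the words that are lexicographically least with their profile.

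Let $u$ assign values to an interval of positions. Every constraint gives $u$ a value in $M$, using its labels on that interval. Call $u$ \emph{rich} if, for every set $J$ of at most $R$ constraints, a lexicographically smaller word on the same interval gets the same values from all members of $J$. Otherwise call $u$ \emph{poor}. A poor word is determined by $J$ and these values, so an interval carries at most $(m|M|+1)^R$ poor words. The empty word is poor, and a word with a rich prefix is rich.

Let $x$ be least with its profile, and repeatedly remove its shortest rich prefix. If this cannot be done $K$ times, then $x$ consists of at most $K$ poor words separated by single letters. There are at most $(n|D|+1)^K(m|M|+1)^{RK}$ such words. It remains to rule out $x=x_1\cdots x_K$ with all factors $x_i$ rich.

Call two constraints \emph{twins} if they give the same value to each of $x_1,\dots,x_K$. Let $J$ contain one constraint from each class of twins, so that $|J|\le R$. For every $i$ there is a word $x'_i$, smaller than $x_i$, that gets the same values from all members of $J$. Substituting $x'_i$ for $x_i$ makes $x$ smaller, so it changes the profile. Let $j_i$ be a constraint whose class changes.

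Let $V_i(\mu,\nu)$ be the value that $j_i$ gives to $x_\mu\cdots x_{\nu-1}$. Colour each triple $\mu<\nu<\xi$ by $(V_\xi(\mu,\nu),V_\mu(\nu,\xi))$. Let $i_1<\dots<i_5$ be monochromatic, with colour $(e,e')$. Then
\[
e=V_{i_5}(i_2,i_4)=V_{i_5}(i_2,i_3)\,V_{i_5}(i_3,i_4)=e^2,
\]
and the same computation with $V_{i_1}$ shows that $e'$ is idempotent.

Let $u_0=x_{i_2}\cdots x_{i_4-1}$, and obtain $u_1$ by substituting $x'_{i_3}$ for $x_{i_3}$. On these positions, let $a$ be the labels of the twin of $j_{i_5}$ in $J$, let $c$ be those of the twin of $j_{i_1}$ in $J$, and let $b$ be those of $j_{i_3}$. The substitution does not affect members of $J$. So $h(u_X,a)=e$ and $h(u_X,c)=e'$ for both $X$, and we have a switch.

Finally, $V_{i_3}(i_1,i_2)=e$ and $V_{i_3}(i_4,i_5)=e'$. Hence the values of $j_{i_3}$ on the whole word, before and after the substitution, are $\alpha\,e\,h(u_0,b)\,e'\beta$ and $\alpha\,e\,h(u_1,b)\,e'\beta$ for some $\alpha,\beta$. This is an elementary pair, contradicting the choice of $j_{i_3}$.
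\end{proof}

\begin{lemma}\label{additive}
The type $f$ has no crossbar if and only if
\begin{equation}\label{add}
f(st)-f(st')=f(s't)-f(s't')\qquad\text{whenever } s\sim s'\text{ and }t\sim t'.
\end{equation}
\end{lemma}

\begin{proof}
Suppose \eqref{add} fails. Mixed differences add up along chains of elementary pairs, so it fails for two elementary pairs. Turn an elementary pair $(\alpha s_0\beta,\alpha s_1\beta)$ into a rail by adding to its switch end words of values $\alpha e$ and $e'\beta$. Then $h(x(X),p_i)=\alpha s_{X_i}\beta$. The two rails obtained in this way form a crossbar.

Conversely, suppose there is a crossbar. Apply Lemma \ref{profiles} to $p_1,\dots,p_d$, which have length $O(d)$. For large $d$, two different bit vectors $X,X'$ give the same profile. Say $X_i\ne X'_i$. Find $Y,Y'$ and $j$ for the second rail in the same way. The two values of $p_i$ are equivalent, as are the two values of $p'_j$. Their products have the table $T$, which is not additive. So \eqref{add} fails.
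\end{proof}

The tuples $(h(u_X,a),h(u_X,b),h(u_X,c))_{X=0,1}$, over all words of a common length, form the submonoid of $M^6$ generated by the tuples of single letters. We can compute it, read off the pairs of all switches, and test \eqref{add}. This proves Theorem \ref{main}(d).

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $\lambda_i$ be the profile of $x_1\cdots x_i$, and $\rho_i$ that of $x_{i+1}\cdots x_n$, with respect to the corresponding parts of the label words. By Lemma \ref{profiles}, applied to each type, they take polynomially many values. Since $\sim$ is a congruence, they can be updated as in Observation \ref{sweep}.

To split the objective, choose a representative $\overline s$ for the class of each $s$, with $\overline 1=1$. Fix a constraint $p$. Let $l_i$ be the value of the $i$th letter of $(x,p)$, and put $s_i=l_1\cdots l_i$ and $t_i=l_{i+1}\cdots l_n$. Define $F_i=f(s_i\overline{t_i})$. Then $F_n=f(x,p)$, and $F_0$ is determined by $\rho_0$. Since $l_i\overline{t_i}\sim\overline{t_{i-1}}$, condition \eqref{add} gives
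\[
F_i-F_{i-1}=f(s_{i-1}\,l_i\overline{t_i})-f(s_{i-1}\,\overline{t_{i-1}})
=f(\overline{s_{i-1}}\,l_i\overline{t_i})-f(\overline{s_{i-1}}\;\overline{t_{i-1}}).
\]
The right side is determined by $\lambda_{i-1}$, $x_i$ and $\rho_i$. Charge it to step $i$, and charge $F_0$ to step $1$. After summing over the constraints with their weights, Observation \ref{sweep} applies.
\end{proof}

\section{Proof of Theorem \ref{main}(b)}\label{sec-hard}

Without clauses we cannot force the assignment to have the form $x(X)x'(Y)$, and other assignments may score higher. We therefore describe what arbitrary assignments can do. For a rail and any word $x$ of the right length, put $\sigma_i(x)=h(x,p_i)$.

\begin{lemma}\label{groups}
For every rail there are constants $\theta,C$ and a family $\mathcal S$ of nonempty subsets of $M$ with the following property. For all $r,B\ge1$ and $d=(2rB+1)\theta$, we can compute $B$ disjoint groups of $r$ indices in $\{1,\dots,d\}$ such that
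\begin{enumerate}[(i)]
\item for each $S\in\mathcal S$, any prescription of values in $S$ for the $\sigma_i$ at these $rB$ indices is realized by some $x$;
\item for each $x$, and for every group with at most $C$ exceptions, the values $\sigma_i(x)$ of the group lie in a single member of $\mathcal S$.
\end{enumerate}
The constant $\theta$ may be replaced by any positive multiple.
\end{lemma}

\begin{proof}
Define a directed multigraph on $M\times M$. For all $\lambda,\rho\in M$ and $u\in D^\ell$ it has an edge
\[
(\lambda,\ h(u,c)\rho)\longrightarrow(\lambda h(u,a),\ \rho)\qquad\text{with output }\lambda\,h(u,b)\,\rho .
\]
A vertex $(\lambda,\rho)$ is \emph{initial} if $\lambda=h(y,q_1)$ for some $y$, and \emph{final} if $\rho=h(y,q_2)$ for some $y$. The sequences $(\sigma_1(x),\dots,\sigma_d(x))$ are exactly the outputs of the walks of length $d$ from an initial to a final vertex.

Choose $\theta$ so that the $\theta$th power of the adjacency relation is idempotent. Write $z\leadsto z'$ if a walk of length $\theta$ leads from $z$ to $z'$. This relation is transitive. Consider any vertex $z$ with $z'\leadsto z\leadsto z''$ for some initial $z'$ and final $z''$. Let $S_z$ be the set of first outputs of the walks of length $\theta$ from a vertex $y$ with $z\leadsto y$ to a vertex $y'$ with $y'\leadsto z$. Let $\mathcal S$ consist of the nonempty sets $S_z$.

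Cut a walk of length $d$ into $2rB+1$ stretches of length $\theta$. Our indices are the first edges of the even stretches, grouped consecutively.

For (i), take as even stretches the walks that witness the prescribed outputs in $S_z$. Transitivity through $z$ supplies the odd stretches.

For (ii), let $z_0,\dots,z_{2rB+1}$ be the endpoints of the stretches. Group $\mu$ lies between $z=z_{2(\mu-1)r}$ and $z_{2\mu r}$. If $z=z_t$ for some $t>2\mu r$, then by transitivity all values of the group lie in $S_z$. Otherwise call the group exceptional. Two exceptional groups with the same $z$ must be consecutive, so there are at most $C=2|M|^2$ of them.
\end{proof}

For a finite set $\mathcal A$ of $0/1$ matrices and an integer $r\times r$ matrix $W$, let
\[
\opt(W)=\max\ \sum_{i,j}W_{ij}\,A(\sigma_i,\tau_j).
\]
The maximum is over all $A\in\mathcal A$, all rows $\sigma_1,\dots,\sigma_r$ of $A$ and all columns $\tau_1,\dots,\tau_r$ of $A$. We call the $\sigma_i$ row variables and the $\tau_j$ column variables. For a single matrix, the next lemma is essentially a case of \cite{JK}. We need the maximum over several matrices, and adapt the usual gadget for obtaining constants.

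\begin{lemma}\label{tables}
If some matrix in $\mathcal A$ is not additive, then comparing $\opt(W)$ with a threshold is NP-hard, even with $W$ written in unary.
\end{lemma}

\begin{proof}
Delete repeated rows and columns, and choose $A\in\mathcal A$ with the largest total number of rows and columns. This total is at most three for an additive matrix and at least four for any other, so $A$ is not additive.

The rows of $A$ are distinct $0/1$ vectors, so they are the vertices of their convex hull. The same holds for the columns. The graph of a polytope is connected, and mixed differences add up along paths. Hence there are an edge $\{\rho_0,\rho_1\}$ of the row polytope and an edge $\{\kappa_0,\kappa_1\}$ of the column polytope with mixed difference $\delta\neq0$. By renaming we may assume $\delta>0$. Choose an integer vector $g$ such that $\sum_\kappa g_\kappa A(\rho,\kappa)$ is maximal exactly for $\rho\in\{\rho_0,\rho_1\}$. Choose $g'$ likewise for the columns.

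We reduce from unweighted {\sc Max-Cut} \cite{GJ}. Given a graph $(V,E)$, take a row variable and a column variable for each $v\in V$. Take also an \emph{anchor} variable for each row and each column of $A$. The objective has three parts. We multiply them by $H^2$, $H$ and $1$, where $H$ exceeds twice the total absolute weight of all parts, so that they are maximized in this order of priority.

The first part gives weight $2A(\rho,\kappa)-1$ to the anchors of $\rho$ and $\kappa$. It is maximal exactly when the anchors reproduce $A$. They then take distinct rows and distinct columns, and by the choice of $A$ they exhaust the matrix in use. We may thus identify that matrix with $A$, and each anchor with its own row or column.

The second part joins the row variable of each $v$ to the column anchors with weights $g$, and its column variable to the row anchors with weights $g'$. It is maximal exactly when these two variables are $\rho_{X_v}$ and $\kappa_{Y_v}$ for some bits $X_v,Y_v$. In that case
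\[
A(\rho_{X_u},\kappa_{Y_v})-A(\rho_{X_u},\kappa_0)-A(\rho_0,\kappa_{Y_v})+A(\rho_0,\kappa_0)=\delta X_uY_v .
\]
Using the anchors, we can therefore let the third part be $\delta\sum_{uv\in E}(X_u-X_v)(Y_u-Y_v)$. A term of this sum is zero if $X_u=X_v$ and at most $1$ otherwise, with equality when $Y=X$. So the maximum of the third part is $\delta$ times the size of a maximum cut. Finally, pad $W$ with zeros to make it square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Apply Lemma \ref{groups} to both rails, with common $\theta$ and $C$, to get families $\mathcal S$ and $\mathcal S'$. Let $\mathcal A$ consist of the matrices $(f(st))_{s\in S,\,t\in S'}$ for $S\in\mathcal S$ and $S'\in\mathcal S'$.

One of these is not additive. To see this, take $r=2$ and $B=C+1$, and choose $X$ and $Y$ with bits $0,1$ at the two indices of every group. By (ii), each rail has a group that is not exceptional. These two groups exhibit $T$ as a submatrix of a member of $\mathcal A$.

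Now let $W$ be an $r\times r$ matrix in unary, let $\|W\|=\sum|W_{ij}|$, and take $B=4C\|W\|+1$. Whenever $i$ is the $\iota$th index of a group on the first rail and $j$ is the $\kappa$th index of a group on the second, give $p_ip'_j$ the weight $W_{\iota\kappa}$. The objective is then a sum over $B^2$ pairs of groups.

By (i), an optimal choice for $W$ can be repeated in all groups, so the maximum is at least $B^2\opt(W)$. By (ii), under any assignment all but at most $2CB$ pairs contribute at most $\opt(W)$. Each of the others contributes at most $\|W\|\le\opt(W)+2\|W\|$. So the maximum is at most
\[
B^2\opt(W)+4CB\|W\|<B^2(\opt(W)+1).
\]
For an integer $t$, the maximum is therefore at least $B^2t$ exactly when $\opt(W)\ge t$. Replace each weight by copies of $\pm1$ and apply Lemma \ref{tables}.
\end{proof}

\section{Proof of Theorem \ref{tree}}\label{sec-tree}

Take a deterministic automaton for $f$ whose states $Q$ are all reachable. A \emph{context} is a tree in which one leaf is a placeholder. A tree \emph{decorated} with values and labels evaluates to a state. A decorated context evaluates to a map $Q\to Q$, and these maps form a finite monoid $M$ under stacking of contexts.

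Define switches as before, where $u_0,u_1,a,b,c$ now decorate one common context. An \emph{elementary pair} in $Q$, or in $M$, consists of the two values obtained by splicing $s_0$ or $s_1$ into a fixed place of a decorated tree, or context. We call this tree or context the \emph{frame}. Let $\sim$ denote the equivalences on $Q$ and on $M$ generated by elementary pairs. Frames can be enlarged, so $\sim$ is respected when trees and contexts are assembled into larger ones. The criterion is
\begin{equation}\label{addtree}
f(\kappa(q))-f(\kappa(q'))=f(\kappa'(q))-f(\kappa'(q'))\qquad\text{whenever }\kappa\sim\kappa'\text{ and }q\sim q'.
\end{equation}
It is decidable, because the pairs of switches and the elementary pairs are obtained by closing finite sets of tuples under the transitions of the automaton.

\begin{lemma}
If \eqref{addtree} fails, then $\Max(\{f\})$ is NP-hard.
\end{lemma}

\begin{proof}
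It fails for two elementary pairs. In each of them, move the outer factors $e$ and $e'$ into the frame, and splice in $d$ copies of the context of the switch. The $i$th labelling labels these copies $a^{i-1}bc^{d-i}$ and keeps the labels of the frame. Plug the resulting tree into the resulting context. Under the intended assignments, the pair $(i,j)$ of labellings computes $T(X_i,Y_j)$ for a table $T$ that is not additive.

Lemma \ref{groups} holds for each half. In its multigraph, give each vertex a third coordinate, an assignment to the frame, which edges do not change. A vertex is initial if $\lambda=1$ and final if $\rho=1$. An edge outputs the value of the frame with $\lambda h(u,b)\rho$ spliced in. The rest of that proof concerns only walks in a finite graph, with $C$ twice its number of vertices. The reduction of Section \ref{sec-hard} now applies to the matrices $(f(\kappa(q)))_{\kappa\in S,\,q\in S'}$.
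\end{proof}

\begin{lemma}\label{treeprofiles}
On a tree or context with $n$ nodes and $m$ labellings, the assignments have at most $(n+m+1)^{O(1)}$ profiles.
\end{lemma}

\begin{proof}
Take $K$ and $R$ as in Lemma \ref{profiles}, and let $L=2^{K+2}$. Order the nodes arbitrarily to define the lexicographic order. A \emph{piece} is a connected set of nodes, excluding the placeholder, with $r\le L$ edges leaving it downwards. When decorated, its value is the map $Q^r\to Q$ that it computes. Define rich and poor assignments to a piece as before. There are boundedly many values, so a piece has polynomially many poor assignments.

Let $x$ be least with its profile. Up to $L$ times, choose a lowest node such that the remaining nodes at or below it form a rich piece, and remove that piece. If the process stops early, the chosen nodes cut the tree into fewer than $2L$ poor pieces. There are only polynomially many such $x$.

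Otherwise we have $L$ disjoint rich pieces. Let $N(v)$ count those inside the subtree of $v$. Walk down from the root $v_0$, always to a child with largest $N$. A step from $v$ leaves $N$ at least $(N(v)-1)/2$. Let $v_{i+1}$ be the first node on the walk with $N(v_{i+1})\le N(v_i)-2$. It exists if $N(v_i)\ge3$, and it satisfies $N(v_{i+1})+2\ge(N(v_i)+2)/2$. So $v_1,\dots,v_K$ all exist.

At most one piece contains both $v_{i+1}$ and its parent. Hence the context between $v_i$ and $v_{i+1}$ contains a whole rich piece, and is itself rich. We now have $K$ stacked rich contexts. The argument with twins in Lemma \ref{profiles} uses only products of their values in $M$. It again gives a labelling whose class changes although its two values form an elementary pair, a contradiction.
\end{proof}

\begin{lemma}
If \eqref{addtree} holds, then $\Max(\{f\})$ is polynomial.
\end{lemma}

\begin{proof}
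Fix a constraint and an assignment. Let $q_v$ be the state at node $v$, and $\kappa_v$ the value of the context above $v$. Choose class representatives, with the identity representing its own class, and put $F_v=f(\overline{\kappa_v}(q_v))$. At the root this is the truth value of the constraint.

Let $v$ have two children, numbered $1$ and $2$, and let $\delta$ be the transition at $v$. Put $G(q,q')=f(\overline{\kappa_v}(\delta(q,q')))$. We have $\overline{\kappa_v}(\delta(\cdot,q_2))\sim\kappa_1$ and $\overline{\kappa_v}(\delta(\overline{q_1},\cdot))\sim\kappa_2$. So \eqref{addtree} gives
\begin{align*}
G(q_1,q_2)-G(\overline{q_1},q_2)&=F_1-f(\overline{\kappa_1}(\overline{q_1})),\\
G(\overline{q_1},q_2)-G(\overline{q_1},\overline{q_2})&=F_2-f(\overline{\kappa_2}(\overline{q_2})).
\end{align*}
Since $F_v=G(q_1,q_2)$, the difference $F_v-F_1-F_2$ is determined by $x_v$ and the classes of $\kappa_v$, $q_1$ and $q_2$. One such equation handles a node with one child. At a leaf, $F_v$ is determined by $x_v$ and the class of $\kappa_v$. These local terms sum to the truth value of the constraint.

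Let the inner and outer profiles of $v$ list the classes of $q_v$ and of $\kappa_v$ over all constraints. The inner profile of $v$ is determined by $x_v$ and the inner profiles of its children. The outer profile of a child is determined by $x_v$, the outer profile of $v$, and the inner profile of its sibling, if any. By Lemma \ref{treeprofiles} we can enumerate all inner profiles bottom-up, and then all outer profiles top-down, in polynomial time. For every node and pair of profiles, compute the best weighted sum of local terms in the subtree, by trying every $x_v$ and all inner profiles of the children. The best entry at the root is the optimum.
\end{proof}

This completes the proof of Theorem \ref{tree}.

\section{Discussion}

For finite-state constraints with weights of either sign, a linear order of the variables gives a polynomial algorithm unless the constraints can link two freely chosen bits. Several questions remain.

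\begin{itemize}
\item What is the boundary for satisfiability when constraints cannot be negated? It is a different one. A conjunction of literals with arbitrary scope has a crossbar, yet as a hard constraint it only fixes variables.

\item What happens with positive weights when clauses are not available? A classification would have to combine our algorithm with the submodular cases and their generalizations in \cite{TZ}.

\item Does Theorem \ref{sym} extend to constraints that are not symmetric and read their scope in the order of the $k$-interval ordering?

\item How small can the degree of the polynomial be? The bound of Lemma \ref{profiles} involves a Ramsey number. The algorithm only visits profiles that actually occur, so a sharper count would improve its running time without changing it.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ALS} S. Arnborg, J. Lagergren and D. Seese. Easy problems for tree-decomposable graphs. \emph{J. Algorithms} 12, 1991.
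\bibitem{BM} M. Benedikt and A. Mansutti. How (and when) can you fit examples to logic-based hypothesis classes over infinite structures? arXiv:2606.01107, 2026.
\bibitem{Bodlaender} H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25, 1996.
\bibitem{BCM} J. Brault-Baron, F. Capelli and S. Mengel. Understanding model counting for $\beta$-acyclic CNF-formulas. STACS 2015. arXiv:1405.6043.
\bibitem{BGKW} A. Bulatov, X. Gong, B. Khoussainov and X. Wang. Automatic constraint satisfaction problem. arXiv:2604.19266, 2026.
\bibitem{Courcelle} B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. \emph{Inf. Comput.} 85, 1990.
\bibitem{DelPia} A. Del Pia. Projection-width as a structural parameter for discrete separable optimization. arXiv:2511.02990, 2025.
\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
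\bibitem{GPST} S. Gaspers, C. Papadimitriou, S. H. S\ae ther and J. A. Telle. On satisfiability problems with a linear structure. arXiv:1602.07876, 2016.
\bibitem{JK} P. Jonsson and A. Krokhin. Maximum $H$-colourable subdigraphs and constraint optimization with arbitrary weights. \emph{J. Comput. Syst. Sci.} 73, 2007.
\bibitem{Pesant} G. Pesant. A regular language membership constraint for finite sequences of variables. CP 2004.
\bibitem{STV} S. H. S\ae ther, J. A. Telle and M. Vatshelle. Solving \#SAT and MaxSAT by dynamic programming. \emph{J. Artif. Intell. Res.} 54, 2015.
\bibitem{Sch} M. P. Sch\"utzenberger. A remark on finite transducers. \emph{Inf. Control} 4, 1961.
\bibitem{Solnon} C. Solnon, V. D. Cung, A. Nguyen and C. Artigues. The car sequencing problem: Overview of state-of-the-art methods and industrial case-study of the ROADEF'2005 challenge problem. \emph{Eur. J. Oper. Res.} 191, 2008.
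\bibitem{TZ} J. Thapper and S. \v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{J. ACM} 63, 2016.
\end{thebibliography}

\end{document}
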